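\documentclass[10pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{obs}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\begin{document}

\title[The SDP value of an arbitrary variance profile]{The value of the semidefinite program on weighted noise with an arbitrary variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

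\begin{abstract}
We study the semidefinite program over correlation matrices whose objective is a symmetric random matrix with independent centered entries. This is the null statistic of semidefinite tests for weighted Stochastic Block Models, and we determine its value for an arbitrary variance profile. If $d_i$ is the total variance of row $i$, the expected value is at most $2\sum_i\sqrt{d_i}$, in every dimension and for all distributions of the entries. It is at least $(2-C\eta^{2/5})\sum_i\sqrt{d_i}$, where $\eta$ measures the size of one entry relative to its row, and the exponent $2/5$ is optimal. Lindeberg's condition is sufficient for asymptotic equality, and it is necessary when adjacent rows have comparable variances. We deduce tests between two numbers of communities that are valid at bounded degree, and a self-normalized test that needs no variance parameter.
\end{abstract}
\maketitle

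\section{Introduction}\label{sec:intro}

In a Stochastic Block Model (SBM) \cite{HLL}, the law of each edge is determined by the communities of its endpoints. In the weighted version \cite{AJC}, the edge carries a real number. A candidate community structure can be tested by subtracting the corresponding mean from the weighted adjacency matrix and asking whether the residual looks like noise. Montanari and Sen \cite{MS} showed that semidefinite programming (SDP) gives an effective way of asking this, even for sparse graphs, where the top eigenvalue is governed by a few atypical vertices.

Oliveira, Cerqueira and Oliveira \cite{OCO} extended this approach to weighted graphs and used it to count communities. They allow every edge to have its own variance. Their universality theorem compares the SDP value of sub-gamma noise with that of a Gaussian matrix with the same variances. The latter value is then bounded by raising all variances to a common level $w_+/n$, which gives the rejection threshold $2n\sqrt{w_+}$. The universal quantity itself is not identified.

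This leads to our question. \emph{What is the SDP value of noise with a given variance profile, and which features of the profile and of the weight distributions does it see?} For the top eigenvalue, the answer involves a system of nonlinear equations in the whole profile \cite{Leh,BBH}, and it fails for sparse matrices. For the SDP, we show that the answer is an explicit function of the row sums of the profile, with error bounds that do not involve the dimension. We work under the following assumption throughout.

\begin{assum}\label{as:1}
The matrix $X\in\R^{n\times n}$ is symmetric with zero diagonal. The entries $(X_{ij})_{i<j}$ are independent and centered, with finite variances $\sigma_{ij}^2$. We write
\begin{equation}
d_i:=\sum_{j}\sigma_{ij}^2,\qquad R:=\sum_i\sqrt{d_i}.
\end{equation}
\end{assum}

Rows with $d_i=0$ play no role and are discarded. A centered diagonal would only add its trace to the SDP value. For lower bounds we use one of two conditions, each saying that single entries are small compared with their rows.

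\begin{assum}\label{as:2}
There is $\eta>0$ such that $\E X_{ij}^4\le \eta\,\sigma_{ij}^2\min(d_i,d_j)$ for all $i,j$.
\end{assum}

For instance, random signs on a $d$-regular graph have $\eta=1/d$, and Gaussian weights on the same graph have $\eta=3/d$.

\begin{assum}[Lindeberg's condition]\label{as:3}
For a sequence of matrices $X=X^{(n)}$, we have $\Lin(\eta)\to0$ for every fixed $\eta>0$, where
\begin{equation}
\Lin(\eta):=\frac1R\sum_i\frac1{\sqrt{d_i}}\sum_j\E\big[X_{ij}^2\,\1\{X_{ij}^2>\eta d_i\}\big].
\end{equation}
\end{assum}

\subsection{Main results}

The letter $C$ denotes universal constants, which may change from line to line.

\begin{defn}
For a symmetric matrix $M\in\R^{n\times n}$, let
\begin{equation}
\SDP(M):=\max\{\langle M,Z\rangle: Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.
\end{equation}
\end{defn}

Our main theorem is the following. Part (a) is proved in Section \ref{sec:value} and part (b) in Appendix \ref{app:A}.

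\begin{teo}\label{thm:main}
Let $X$ satisfy Assumption \ref{as:1}.
\begin{enumerate}
\item[(a)] With no further hypothesis,
\begin{equation}\label{eq:upper}
\E\,\SDP(X)\le 2\sum_i\sqrt{d_i}\qquad\text{and}\qquad \V[\SDP(X)]\le2\sum_i d_i .
\end{equation}
\item[(b)] If Assumption \ref{as:2} holds, then
\begin{equation}\label{eq:lower}
\E\,\SDP(X)\ge(2-C\eta^{2/5})\sum_i\sqrt{d_i}\qquad\text{and}\qquad \V[\SDP(X)]\le 2\eta R^2 .
\end{equation}
\end{enumerate}
\end{teo}

The profile may be sparse, may have any geometry, and may have row sums of different orders of magnitude. The exponent $2/5$ cannot be increased, because it is attained by the Gaussian Orthogonal Ensemble (GOE), by a theorem of Esfandiari and Hajiaghayi \cite{EH}; see Remark \ref{rem:opt}. Thus, up to the constant $C$, no profile falls further below the formula than the flat one does.

The upper bound comes from a finer inequality, which has the following consequence, proved in Section \ref{sec:examples}.

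\begin{teo}\label{thm:regular}
Let $d\ge2$, and let $X$ be the adjacency matrix of any $d$-regular simple graph on $n$ vertices, with independent uniform signs on its edges. Then
\begin{equation}
2\sqrt d\,(1-Cd^{-2/5})\le\frac1n\,\E\,\SDP(X)\le2\sqrt{d-1}.
\end{equation}
\end{teo}

No condition on girth, expansion or the size of $n$ is needed. In Section \ref{sec:lindeberg} we remove the fourth moments and obtain a theorem of Lindeberg--Feller type. We write $X_i$ for the $i$-th row of $X$ and $|\cdot|$ for the Euclidean norm.

\begin{teo}\label{thm:lindeberg}
Consider a sequence of matrices satisfying Assumption \ref{as:1}. If Assumption \ref{as:3} holds, then
\begin{equation}\label{eq:law}
\frac{\SDP(X)}{2\sum_i\sqrt{d_i}}\to1\qquad\text{and}\qquad\frac{\SDP(X)}{2\sum_i|X_i|}\to1\qquad\text{in probability}.
\end{equation}
Conversely, suppose that $d_j\le\kappa d_i$ whenever $\sigma_{ij}>0$, with $\kappa$ independent of $n$. Then the first limit in \eqref{eq:law} implies Assumption \ref{as:3}.
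\end{teo}

The second ratio in \eqref{eq:law} can be computed from $X$ alone. In Section \ref{sec:tests} we apply these results to the tests of \cite{OCO} between $r$ and $s$ balanced communities, $r>s\ge2$, with mean weights $M_{in}$ inside and $M_{out}$ across communities. Theorem \ref{thm:test} shows that the sufficient condition
\begin{equation}
\frac{n(M_{in}-M_{out})}{\sqrt{w_+}}>2(1+\delta)\,r^2s^2\qquad\text{can be replaced by}\qquad
\frac{n(M_{in}-M_{out})}{\sqrt{w_+}}\ge2(1+2\delta)\,\frac{r^2}{r-s}.
\end{equation}
The sub-gamma tails and the hypothesis $w_+\to\infty$ are no longer needed. Under Lindeberg's condition, $w_+$ need not be known either.

\subsection{Organization of the paper}
Section \ref{sec:value} discusses earlier work, proves the upper bound and outlines the lower bound. Section \ref{sec:lindeberg} treats Lindeberg's condition, Section \ref{sec:tests} the hypothesis tests, and Section \ref{sec:examples} some examples. Section \ref{sec:discussion} lists what remains open. The lower bound is proved in Appendix \ref{app:A}, and a deterministic estimate needed for the tests in Appendix \ref{app:B}.

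\section{The SDP function of a variance profile}\label{sec:value}

Grothendieck's inequality bounds $\SDP(X)$ up to a multiplicative constant; this is the method of Gu\'edon and Vershynin \cite{GV}. Sharp constants have been obtained for models with more structure. Montanari and Sen \cite{MS} found the value for the GOE, for random regular graphs, and for Erd\H{o}s--R\'enyi graphs of large degree. For Erd\H{o}s--R\'enyi graphs of average degree $d$, Fan and Montanari \cite{FM} located it within a factor $1-\Theta(1/d)$ of $2n\sqrt d$. This is finer than Theorem \ref{thm:main} for that model, and it uses the local tree structure. Musipatla, O'Donnell, Schramm and Wu \cite{MOSW} expressed the value for large random lifts of a fixed graph through an infinite-dimensional SDP.

For the flat dense profile, Hastings \cite{Has} and Aspelmeier and Moore \cite{AM} predicted that the optimizer has rank of order $n^{2/5}$. This was proved for the GOE in \cite{EH}, together with the first correction to the value, using orthogonal invariance; that paper also covers certain Gaussian-smoothed inputs. For random signs on the complete graph, Bhardwaj and Narayanan \cite[Section 6]{BN} obtained a lower bound with relative error $O(n^{-1/5})$. Theorem \ref{thm:main} improves this error to $O(n^{-2/5})$.

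For Gaussian entries and a general profile, Lehner's formula \cite{Leh} suggests the dual certificate with diagonal entries $1/x_i+\sum_j\sigma_{ij}^2x_j$, for positive numbers $x_i$. Its trace is smallest, and equal to $2R$, when $x_i=d_i^{-1/2}$. The matrix concentration inequalities of \cite{BBH} make this certificate valid up to a small error when the $d_i$ are comparable and $\eta\ll(\log n)^{-3}$. A deterministic certificate cannot work for general sparse matrices. We use a random one, which satisfies the same bound in expectation with no error at all.

\subsection{The upper bound}

We choose the certificate by prescribing the diagonal of the resolvent. The construction is the maximum-determinant problem of covariance selection \cite{Dem}, and it is also the usual logarithmic barrier for the SDP. Barriers have been used for the universality of another random SDP in \cite{KS}. What we need is a pointwise bound on how one entry of the resolvent responds to the same entry of the matrix.

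\begin{lema}\label{lem:barrier}
For every symmetric $A$ with zero diagonal, there is a unique diagonal matrix $\Lambda\succ A$ such that $G=(\Lambda-A)^{-1}$ has unit diagonal. It depends smoothly on $A$, and
\begin{equation}\label{eq:Lambda}
\Lambda_{ii}=1+\sum_jA_{ij}G_{ij}.
\end{equation}
Fix $i\ne j$, and let $\rho(t)$ be the value of $G_{ij}$ when $A_{ij}=A_{ji}=t$ and the other entries are held fixed. Then
\begin{equation}\label{eq:ode}
0\le\rho'\le\frac{(1-\rho^2)^2}{1+\rho^2}.
\end{equation}
\end{lema}

\begin{proof}
The function $\tr\Lambda-\log\det(\Lambda-A)$ is strictly convex on the diagonal matrices $\Lambda\succ A$. It tends to infinity at the boundary of this set. It also does so at infinity, since $\det(\Lambda-A)\le\prod_i\Lambda_{ii}$. Its unique critical point is characterized by $G_{ii}=1$ for all $i$. The Hessian $(G_{ij}^2)_{ij}$ is positive definite, so the implicit function theorem gives smoothness. Equation \eqref{eq:Lambda} is the diagonal of the identity $(\Lambda-A)G=I$.

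Denote derivatives in $t$ by primes, and put $H=A'-\Lambda'$ and $Q(B)=\tr(BGBG)$. The quadratic form $Q$ is nonnegative on symmetric matrices. We have $G'=GHG$, and $G'$ has zero diagonal. Therefore
\begin{equation}
2\rho'=\tr(A'G')=\tr(HG')=Q(H)\ge0 .
\end{equation}
For every diagonal $D$ we also have $\tr(DGHG)=0$, so that $Q(H+D)=Q(H)+Q(D)\ge Q(H)$. Choose $D$ so that $H+D=A'-a(e_ie_i^T+e_je_j^T)$. Then $Q(H+D)$ only involves the $2\times2$ blocks indexed by $\{i,j\}$, and these are diagonal in the basis $(1,\pm1)$. Hence
\begin{equation}
2\rho'\le(1+\rho)^2(1-a)^2+(1-\rho)^2(1+a)^2 .
\end{equation}
For $a=2\rho/(1+\rho^2)$, the right-hand side equals $2(1-\rho^2)^2/(1+\rho^2)$.
\end{proof}

Define $\varphi(t):=\sqrt{1+t^2}-1$, and note that
\begin{equation}\label{eq:phi}
2\varphi(t)=t^2-\varphi(t)^2 .
\end{equation}

\begin{prop}\label{prop:bethe}
Let $X$ satisfy Assumption \ref{as:1}, and let $\widetilde X$ be an independent copy. For all $x_1,\dots,x_n>0$,
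\begin{equation}\label{eq:bethe}
\E\,\SDP(X)\le\sum_i\frac1{x_i}\Big(1+\sum_j\E\,\varphi\big(\sqrt{x_ix_j}\,(X_{ij}-\widetilde X_{ij})\big)\Big).
\end{equation}
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:barrier} to $A_{ij}=\sqrt{x_ix_j}\,X_{ij}$. Since $\diag(\Lambda_{ii}/x_i)\succ X$, we obtain $\SDP(X)\le\sum_i\Lambda_{ii}/x_i$. By \eqref{eq:Lambda}, it remains to bound $\E[A_{ij}G_{ij}]$.

Condition on the entries other than $A_{ij}=A_{ji}$. The derivative of $\rho/(1-\rho^2)$ with respect to $\rho$ is $(1+\rho^2)/(1-\rho^2)^2$. So \eqref{eq:ode} says that $t\mapsto\rho(t)/(1-\rho(t)^2)$ is $1$-Lipschitz. The inverse of $\rho\mapsto\rho/(1-\rho^2)$ is
\[
\psi(u)=\frac{2u}{1+\sqrt{1+4u^2}},
\]
which is increasing, odd, and concave on $[0,\infty)$. It follows that $|\rho(t)-\rho(\tilde t)|\le2\psi(|t-\tilde t|/2)$. Let $t,\tilde t$ be independent copies of $A_{ij}$. They are centered, and $h\psi(h/2)=\varphi(h)$, so
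\begin{equation}
\E[t\rho(t)]=\tfrac12\E\big[(t-\tilde t)(\rho(t)-\rho(\tilde t))\big]\le\E\,\varphi(t-\tilde t).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $x_i=d_i^{-1/2}$ and put $t_{ij}=X_{ij}(d_id_j)^{-1/4}$. The function $\varphi^2$ is convex, so \eqref{eq:phi} and Jensen's inequality give
\[
\E\,\varphi(t_{ij}-\tilde t_{ij})\le \E t_{ij}^2-\tfrac12\E\,\varphi(t_{ij})^2 .
\]
Moreover, $\sum_i\sqrt{d_i}\sum_j\E t_{ij}^2=\sum_{i,j}\sigma_{ij}^2/\sqrt{d_j}=R$. Thus \eqref{eq:bethe} yields
\begin{equation}\label{eq:deficit}
\E\,\SDP(X)\le2R-\frac12\sum_i\sqrt{d_i}\sum_j\E\,\varphi(t_{ij})^2\le 2R .
\end{equation}
Changing $X_{ij}=X_{ji}$ by $h$ changes $\SDP(X)$ by at most $2|h|$. The Efron--Stein inequality then bounds the variance by $4\sum_{i<j}\sigma_{ij}^2=2\sum_id_i$.
\end{proof}

\subsection{The lower bound}

To prove Theorem \ref{thm:main}(b), we attach to each vertex a vector obtained by summing over the self-avoiding paths of length at most $L$ that start there. Local constructions of feasible points go back to Gaussian waves on trees \cite{CGHV,MS,FM}. Sums over self-avoiding paths are familiar from community detection \cite{Mas,HS}. We weight the lengths by a sine function, as in refinements of the Alon--Boppana bound \cite{Fri}.

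Stopping at length $L$ costs a relative error of order $L^{-2}$. The main work is to show that the squared norms of the vectors have variance $O(L^3\eta)$ for every profile, and that normalizing the vectors costs only this variance and not its square root. The two errors balance at $L=\eta^{-1/5}$.

\begin{obs}\label{rem:opt}
Let $B$ be a GOE matrix with off-diagonal variances $1/n$. By \cite[Theorem 3.1]{EH},
\[
\frac1n\SDP(B)=2-\big(c_0+o_{\P}(1)\big)n^{-2/5},\qquad c_0=\tfrac57(15\pi/4)^{2/5}.
\]
Let $X$ be $B$ with its diagonal deleted. Then $\SDP(X)=\SDP(B)+O_{\P}(1)$, $R=n-O(1)$ and $\eta=3/(n-1)$. By \eqref{eq:upper}, $\SDP(X)/n$ has standard deviation $O(n^{-1/2})$. Hence $2R-\E\,\SDP(X)$ is of order $\eta^{2/5}R$, and the exponent in \eqref{eq:lower} is optimal. This is the only place where we use \cite{EH}.
\end{obs}

\begin{obs}
If $X$ satisfies Assumption \ref{as:2}, then the Gaussian matrix $D$ with the same variances satisfies it with $3\eta$. Therefore $|\E\,\SDP(X)-\E\,\SDP(D)|\le C\eta^{2/5}R$. In the notation of \cite{OCO}, suppose that the variance proxies are comparable to the variances and that the $d_i$ are comparable to $w_+$. Then $\eta=O(\theta^2)$, where $\theta$ is their ratio of the scale parameter to $\sqrt{w_+}$. Our relative error is $O(\theta^{4/5})$, while the one used in their tests is $O(\theta^{1/8}\log(1/\theta))$.
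\end{obs}

\section{Universality under Lindeberg's condition}\label{sec:lindeberg}

Theorem \ref{thm:lindeberg} follows from a nonasymptotic statement.

\begin{prop}\label{prop:lin}
Under Assumption \ref{as:1}, for every $\eta>0$,
\begin{align}
\E\,\SDP(X)&\ge\big(2-C\eta^{2/5}-C\sqrt{\Lin(\eta)}\big)R,\label{eq:lin1}\\
\sum_id_i&\le(\eta+2\Lin(\eta))R^2,\label{eq:lin2}\\
\E\Big|\sum_i|X_i|-R\Big|&\le(\sqrt\eta+2\Lin(\eta))R.\label{eq:lin3}
\end{align}
If $d_j\le\kappa d_i$ whenever $\sigma_{ij}>0$, there is $c(\kappa,\eta)>0$ such that
\begin{equation}\label{eq:lin4}
\E\,\SDP(X)\le\big(2-c(\kappa,\eta)\Lin(\eta)\big)R .
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal B_{ij}$ be the event $\{X_{ij}^2>\eta\min(d_i,d_j)\}$, and let $b_i=\sum_j\E[X_{ij}^2\1_{\mathcal B_{ij}}]$. Charging each pair to an endpoint with the smaller row variance, and then using Cauchy--Schwarz, we get
\begin{equation}\label{eq:b}
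\sum_i\frac{b_i}{\sqrt{d_i}}\le2\Lin(\eta)R,\qquad\sum_i\sqrt{b_i}\le\sqrt{2\Lin(\eta)}\,R .
\end{equation}

\underline{\textbf{Proof of \eqref{eq:lin1}.}} Let $\bar X_{ij}$ be the variable $X_{ij}\1_{\mathcal B_{ij}^c}$ minus its mean. The row variances $\bar d_i$ of $\bar X$ satisfy $0\le d_i-\bar d_i\le2b_i$. The row variances of $\bar X-X$ are at most $b_i$. Since $\SDP$ is subadditive, \eqref{eq:upper} gives
\begin{equation}\label{eq:trunc}
\E\,\SDP(\bar X)\le\E\,\SDP(X)+2\sum_i\sqrt{b_i}.
\end{equation}
Truncation may remove most of the variance of some rows, so we restore it before applying Theorem \ref{thm:main}(b). Take an integer $N\ge1/\eta$, and let $Y$ be block diagonal with $N+1$ independent copies of $\bar X$ as blocks. Let $Y'$ join any two copies of the same vertex $i$ by the weight $\pm\sqrt{(d_i-\bar d_i)/N}$, with independent uniform signs.

In $Y+Y'$, each copy of $i$ has row variance exactly $d_i$. The square of an entry between copies of $i$ and $j$ is at most $4\eta\min(d_i,d_j)$. So Assumption \ref{as:2} holds with parameter $4\eta$. Applying \eqref{eq:lower} to $Y+Y'$ and \eqref{eq:upper} to $Y'$, we obtain
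\[
(N+1)(2-C\eta^{2/5})R\le\E\,\SDP(Y)+\E\,\SDP(Y')\le(N+1)\Big(\E\,\SDP(\bar X)+2\sum_i\sqrt{2b_i}\Big).
\]
Together with \eqref{eq:b} and \eqref{eq:trunc}, this proves \eqref{eq:lin1}.

\underline{\textbf{Proof of \eqref{eq:lin2}.}} We have $d_i\le b_i+\eta\sum_j\min(d_i,d_j)\le b_i+\eta\sqrt{d_i}\,R$. By \eqref{eq:b}, this gives $\sqrt{d_i}\le(\eta+2\Lin(\eta))R$. Multiply by $\sqrt{d_i}$ and sum.

\underline{\textbf{Proof of \eqref{eq:lin3}.}} We use $\big||X_i|-\sqrt{d_i}\big|\le\big||X_i|^2-d_i\big|/\sqrt{d_i}$ and split $|X_i|^2$ according to whether $X_{ij}^2\le\eta d_i$. The part with small entries has variance at most $\eta d_i^2$. The other part deviates from its mean in $L^1$ by at most twice its mean. Summing over $i$ gives \eqref{eq:lin3}.

\underline{\textbf{Proof of \eqref{eq:lin4}.}} If $\sigma_{ij}>0$ and $X_{ij}^2>\eta d_i$, then $t_{ij}^2\ge X_{ij}^2/(\sqrt\kappa\,d_i)>\eta/\sqrt\kappa$. The ratio $\varphi(t)/|t|$ is increasing in $|t|$. So on this event $\varphi(t_{ij})^2\ge2c(\kappa,\eta)X_{ij}^2/d_i$ for a suitable constant, and we conclude by \eqref{eq:deficit}.
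\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lindeberg}]
Under Assumption \ref{as:3}, let $n\to\infty$ and then $\eta\to0$ in \eqref{eq:lin1}--\eqref{eq:lin3}. With \eqref{eq:upper}, this shows that $\SDP(X)/2R\to1$ in $L^2$ and $\sum_i|X_i|/R\to1$ in $L^1$.

For the converse, note that $\SDP(X)\ge\langle X,I\rangle=0$. By Fatou's lemma, the first limit in \eqref{eq:law} implies $\liminf\E\,\SDP(X)/R\ge2$. Now \eqref{eq:lin4} forces $\Lin(\eta)\to0$ for every $\eta>0$.
\end{proof}

\begin{obs}
The converse needs some hypothesis on the profile. On a star with $m$ leaves and unit variances, $R=m+\sqrt m$ and $\SDP(X)$ is twice the sum of the absolute edge weights. With random signs, \eqref{eq:law} holds although Assumption \ref{as:3} fails. With Gaussian weights, the first ratio in \eqref{eq:law} tends to $\sqrt{2/\pi}$.
\end{obs}

\section{Distinguishing between $r$ and $s$ communities}\label{sec:tests}

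We adopt the testing problem of \cite[Section 3.2]{OCO}. Fix $r>s\ge2$. For $k\in\{r,s\}$, let $Z_k$ be the membership matrix of a partition of $[n]$ into $k$ communities of equal size; its entries are $1$ inside communities and $0$ across them. Let
\[
M_k=M_{out}\1\1^T+(M_{in}-M_{out})Z_k,\qquad M_{in}>M_{out}.
\]
Under the hypothesis $H_k$, the weighted adjacency matrix is $W=M_k+X$ off the diagonal, where $X$ satisfies Assumption \ref{as:1}. The law of $X$ may depend on the hypothesis. As in that section of \cite{OCO}, the null mean $M_s$ is given and the alternative partition is arbitrary.

Let $Y$ be $W-M_s$ with its diagonal deleted. For $\delta,\tau>0$, define
\begin{equation}
T(\tau):=\1\{\SDP(Y)>2(1+\delta)\tau\},\qquad S:=(M_{in}-M_{out})\frac{(r-s)n^2}{r^2}.
\end{equation}

\begin{teo}\label{thm:test}
\begin{enumerate}
\item[(a)] Suppose that $R\le\tau$ under both hypotheses and that $S\ge2(1+2\delta)\tau$. Then each of the two error probabilities of $T(\tau)$ is at most $\sum_id_i/(2\delta^2\tau^2)$. In particular, if $\sigma_{ij}^2\le w_+/n$ and $\tau=n\sqrt{w_+}$, each is at most $1/(2\delta^2n)$.
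\item[(b)] Let $\hat\tau=\sum_i|Y_i|$. Suppose that Assumption \ref{as:3} holds under both hypotheses and that $S\ge2(1+2\delta)R$ under $H_r$. Then both error probabilities of $T(\hat\tau)$ tend to zero.
\end{enumerate}
\end{teo}

\begin{proof}
\underline{\textbf{Type I error.}} Under $H_s$ we have $Y=X$. For (a), apply Chebyshev's inequality with \eqref{eq:upper}. For (b), apply the second limit in \eqref{eq:law}.

\underline{\textbf{Type II error.}} Under $H_r$ we have $Y=X+M_r-M_s$. By Proposition \ref{prop:det} in Appendix \ref{app:B}, there is a deterministic feasible $Z$ with $\langle M_r-M_s,Z\rangle\ge S$. Hence
\[
\SDP(Y)\ge S+\langle X,Z\rangle,\qquad\E\langle X,Z\rangle^2\le2\sum_id_i .
\]
Chebyshev's inequality proves (a). For (b), \eqref{eq:lin2} gives $\langle X,Z\rangle=o_{\P}(R)$. By \eqref{eq:lin3},
\[
\hat\tau\le\sum_i|X_i|+(M_{in}-M_{out})n^{3/2}=R+o_{\P}(R)+o(S).
\]
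Since $R\le S/(2+4\delta)$, we conclude that $\SDP(Y)-2(1+\delta)\hat\tau\ge\delta S/(1+2\delta)-o_{\P}(S)$.
\end{proof}

Theorem \ref{thm:lindeberg} also shows that the threshold cannot be lowered. Under Assumption \ref{as:3}, a test that rejects when $\SDP(Y)>2(1-\delta)R$ has Type I error tending to one.

\section{Examples}\label{sec:examples}

\subsection{Random signs on a fixed graph}
Let $X_{ij}=\pm w_{ij}$, with independent uniform signs on the edges of a connected simple graph. Then \eqref{eq:bethe} becomes
\begin{equation}\label{eq:aomoto}
\E\,\SDP(X)\le\sum_i\frac1{2x_i}\Big(2-\deg(i)+\sum_{j\sim i}\sqrt{1+4w_{ij}^2x_ix_j}\Big).
\end{equation}
The summands are the expressions that appear in Aomoto's equations \cite{Aom}. Garza-Vargas and Kulkarni \cite[Theorem 1.1]{GK} proved that the infimum over $x$ of the largest summand is the spectral radius of the weighted universal covering tree. Thus $\E\,\SDP(X)/n$ never exceeds that spectral radius, for any finite weighted graph.

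\begin{proof}[Proof of Theorem \ref{thm:regular}]
Inequality \eqref{eq:aomoto} does not use connectedness. Take $w_{ij}=1$ and $x_i=u/(1-u^2)$, with $0<u<1$. Each summand equals $1/u+(d-1)u$, whose infimum is $2\sqrt{d-1}$. The lower bound is \eqref{eq:lower} with $\eta=1/d$.
\end{proof}

The constant $2\sqrt{d-1}$ is the limiting value for randomly signed random regular graphs \cite{MOSW}, so it cannot be improved.

\subsection{The zero-inflated Gaussian model}
In the example of \cite[Section 5]{OCO} with $K$ balanced communities, an edge is present with probability $a_n/n$ inside communities and $b_n/n$ across them. It then carries a weight with law $\mathcal N(\mu_{in},\tau_1^2)$ or $\mathcal N(\mu_{out},\tau_2^2)$, respectively, with fixed parameters and $\tau_1,\tau_2>0$. If $a_n,b_n=o(n)$, all rows have variance $(1+o(1))d$, where
\[
d=\frac{a_n(\mu_{in}^2+\tau_1^2)+(K-1)b_n(\mu_{out}^2+\tau_2^2)}K .
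\]
Assumption \ref{as:2} holds with $\eta=O(1/d)$. So the centered matrix has expected value $2n\sqrt d\,(1+o(1)-O(d^{-2/5}))$, and the upper bound $2n\sqrt d\,(1+o(1))$ remains true for bounded $a_n,b_n$. The choice of $w_+$ made in \cite{OCO} is at least $4d$. Calibrating the test with $R$ therefore lowers its threshold by a factor of at least two.

\subsection{Rectangular matrices}
Let $B$ be a rectangular matrix with independent centered entries. Theorem \ref{thm:main}(a), applied to the symmetric matrix with off-diagonal blocks $B$ and $B^T$, gives
\[
\E\max_{|u_i|=|v_j|=1}\sum_{i,j}B_{ij}\langle u_i,v_j\rangle\le\sum_i\Big(\sum_j\E B_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_i\E B_{ij}^2\Big)^{1/2}.
\]
Under Assumption \ref{as:2}, the reverse inequality holds up to the factor $1-C\eta^{2/5}$. For square sign matrices, this recovers the leading-order entangled value of a random XOR game \cite{Amb}. It extends that result to non-uniform distributions of the questions.

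\section{Discussion and final considerations}\label{sec:discussion}

We have shown that, to leading order, the SDP value of independent noise sees only the row sums of the variance profile. The formula is an upper bound for all weight distributions. The geometry of the profile and the shape of the distributions enter through a correction of relative size at most $C\eta^{2/5}$.

Several questions remain. On $d$-regular graphs with random signs, our bounds place this correction between the orders $d^{-1}$ and $d^{-2/5}$. We do not know which intermediate orders occur, or whether the complete graph minimizes $\E\,\SDP(X)/n$ exactly. We have also not characterized asymptotic equality when adjacent rows have very different variances. Finally, Theorem \ref{thm:test} calibrates the null distribution sharply, but its condition for power is only sufficient, and it takes the null mean as given. We make no claim here about the sharp detection threshold or about tests with an estimated partition.

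\appendix

\section{Lower bound for the SDP function}\label{app:A}

We prove Theorem \ref{thm:main}(b). Put
\[
a_{ij}=X_{ij}/\sqrt{d_i},\qquad P_{ij}=\E a_{ij}^2=\sigma_{ij}^2/d_i .
\]
The matrix $P$ is stochastic. Since $\sigma_{ij}^4\le\E X_{ij}^4$, Assumption \ref{as:2} gives
\begin{equation}\label{eq:small}
\sigma_{ij}^2\le\eta\min(d_i,d_j),\qquad P_{ij}\le\eta,\qquad\E a_{ij}^4\le\eta P_{ij}.
\end{equation}
The first inequality implies $d_i\le\eta\sqrt{d_i}\,R$. Hence $\sum_id_i\le\eta R^2$, and the variance bound in \eqref{eq:lower} follows from \eqref{eq:upper}.

For the expectation, we may assume $\eta\le10^{-5}$, because $\SDP(X)\ge0$ and we can enlarge $C$. Set
\[
L=\lfloor\eta^{-1/5}\rfloor\ge10,\qquad\text{so that}\quad\eta\le L^{-5}\quad\text{and}\quad L^{-2}\le4\eta^{2/5}.
\]
We write $\|\cdot\|$ for the $L^2$ norm of a random variable. By ``row $j$'' we mean the variables $X_{jm}=X_{mj}$, $m\in[n]$.

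\subsection{Path vectors}
Paths are self-avoiding and use only pairs with $\sigma_{ij}>0$. For a path $\gamma=(\gamma_0,\dots,\gamma_k)$, let $a_\gamma=a_{\gamma_0\gamma_1}\cdots a_{\gamma_{k-1}\gamma_k}$, with $a_\gamma=1$ if $k=0$.

\begin{defn}
Let $j\in U\subset[n]$, $0\le\ell\le L$, and $c=(c_0,\dots,c_\ell)$ with $|c|\le1$. The \emph{path vector} with root $j$ and depth $\ell$ is
\begin{equation}
v=v(j,U,c):=\sum_{k=0}^{\ell}c_k\sum_{\substack{\gamma=(\gamma_0,\dots,\gamma_k)\text{ in }U\\ \gamma_0=j}}a_\gamma\,e_{\gamma_k}\in\R^n .
\end{equation}
For $i\ne j$, we write $v^{\setminus i}:=v(j,U\setminus\{i\},c)$.
\end{defn}

The vector $v^{\setminus i}$ does not depend on row $i$ and is orthogonal to $e_i$. Let $c^+=(c_1,\dots,c_\ell)$. Separating the first step of each path gives
\begin{equation}\label{eq:rec}
v=c_0e_j+y,\qquad y=\sum_ma_{jm}y_m,\qquad y_m=v(m,U\setminus\{j\},c^+),
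\end{equation}
where $y_m=0$ if $m\notin U\setminus\{j\}$ or $\ell=0$. The vectors $y_m$ do not depend on row $j$, and $|v|^2=c_0^2+|y|^2$.

Distinct paths from $j$ have distinct edge sets, so the variables $a_\gamma$ are orthogonal. Moreover, $\E a_\gamma^2$ is the probability that the Markov chain with kernel $P$ started at $j$ follows $\gamma$. At each step, this chain enters any prescribed vertex with probability at most $\eta$. Therefore
\begin{equation}\label{eq:second}
\E|v|^2\le|c|^2,\qquad\E|v-v^{\setminus i}|^2\le L\eta\le L^{-4}.
\end{equation}
If $U$ omits at most one vertex, then at most $L+1$ vertices are forbidden at each step, so
\begin{equation}\label{eq:mass}
\E|v|^2\ge\big(1-L(L+1)\eta\big)|c|^2\ge(1-2L^{-3})|c|^2 .
\end{equation}

\subsection{A multiplication inequality}
Let $\chi_{ij}=X_{ij}/\sigma_{ij}$. Products of these variables over distinct edge sets are orthonormal. Let $\mathcal F$ be the real span of those products whose edge set is contained in a path with at most $L$ edges. The coordinates of path vectors belong to $\mathcal F$.

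For $F\in\mathcal F$, let $F^{[j]}$ be the sum of the terms of $F$ whose edge set touches $j$. Each edge set touches at most $L+1$ vertices, so
\begin{equation}\label{eq:spread}
\sum_j\|F^{[j]}\|^2\le(L+1)\|F\|^2 .
\end{equation}
The next lemma is the key estimate. Its constant does not grow with the degree $L$ of the polynomials.

\begin{lema}\label{lem:mult}
For every path vector $v$ and every $F\in\mathcal F$, we have $\E[|v|^2F^2]\le C\|F\|^2$.
\end{lema}

\begin{proof}
Let $v=v(j,U,c)$ have depth $\ell$, and write $F_1=F^{[j]}$ and $F_0=F-F_1$. We first show by induction on $\ell$ that
\begin{equation}\label{eq:ind}
\E[|v|^2F^2]\le(1+1/L)^{2\ell}\,|c|^2\big(\|F_0\|^2+84L\|F_1\|^2\big).
\end{equation}
This is clear for $\ell=0$. For $\ell\ge1$, use \eqref{eq:rec} and put $\beta=(1+1/L)^{2\ell-2}|c^+|^2$. The induction hypothesis gives $\E[|y_m|^2H^2]\le\beta(\|H\|^2+84L\|H^{[m]}\|^2)$ for all $H\in\mathcal F$. For $L\ge10$ we have $84L(L+1)\eta\le1/L$. So \eqref{eq:small} and \eqref{eq:spread} imply
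\begin{equation}\label{eq:avg}
\sum_mP_{jm}\E[|y_m|^2H^2]\le(1+1/L)\beta\|H\|^2,\qquad\eta\,\E[|y_m|^2H^2]\le\beta\|H\|^2 .
\end{equation}

\underline{\textbf{The term $F_0$.}} Neither $F_0$ nor the $y_m$ depend on row $j$. Hence
\begin{equation}\label{eq:F0}
\E[|y|^2F_0^2]=\sum_mP_{jm}\E[|y_m|^2F_0^2]\le(1+1/L)\beta\|F_0\|^2 .
\end{equation}

\underline{\textbf{The term $F_1$.}} For a set $J$ of neighbors of $j$, let $\chi_J=\prod_{m\in J}\chi_{jm}$. A path has at most two edges at $j$, so
\[
F_1=\sum_{1\le|J|\le2}\chi_JF_J,\qquad\sum_J\|F_J\|^2=\|F_1\|^2,
\]
where the $F_J\in\mathcal F$ do not depend on row $j$. We have $a_{jm}=\sqrt{P_{jm}}\,\chi_{jm}$. The variable $\xi_m=\sqrt{P_{jm}}(\chi_{jm}^2-1)$ is centered, and $\E\xi_m^2\le\eta$ by \eqref{eq:small}. Thus $yF_1=\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{align*}
\Sigma_1&=\sum_J\sum_{m\notin J}\sqrt{P_{jm}}\,\chi_{J\cup\{m\}}\,y_mF_J,\\
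\Sigma_2&=\sum_J\sum_{m\in J}\sqrt{P_{jm}}\,\chi_{J\setminus\{m\}}\,y_mF_J,\\
\Sigma_3&=\sum_J\sum_{m\in J}\xi_m\,\chi_{J\setminus\{m\}}\,y_mF_J .
\end{align*}
We integrate over row $j$ first and then apply \eqref{eq:avg}. In $\Sigma_1$, each set $J\cup\{m\}$ arises at most three times, so
\[
\E|\Sigma_1|^2\le3\sum_J\sum_mP_{jm}\E[|y_m|^2F_J^2]\le6\beta\|F_1\|^2 .
\]
In $\Sigma_2$, we group the terms by $J'=J\setminus\{m\}$ and use Cauchy--Schwarz:
\[
\E|\Sigma_2|^2=\sum_{J'}\E\Big|\sum_{m\notin J'}\sqrt{P_{jm}}\,y_mF_{J'\cup\{m\}}\Big|^2\le2\,\E\Big[\sum_mP_{jm}|y_m|^2\sum_JF_J^2\Big]\le4\beta\|F_1\|^2 .
\]
In $\Sigma_3$, each term contains one centered factor for each element of $J$. Terms with different $J$ are therefore orthogonal, and
\[
\E|\Sigma_3|^2\le2\sum_J\sum_{m\in J}\eta\,\E[|y_m|^2F_J^2]\le4\beta\|F_1\|^2 .
\]
Altogether, $\E[|y|^2F_1^2]\le42\beta\|F_1\|^2$.

\underline{\textbf{Conclusion.}} For $\epsilon>0$, we have $F^2\le(1+\epsilon)F_0^2+(1+1/\epsilon)F_1^2$. With \eqref{eq:F0}, this gives
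\begin{equation}\label{eq:eps}
\E[|v|^2F^2]\le c_0^2\|F\|^2+(1+\epsilon)(1+1/L)\beta\|F_0\|^2+42(1+1/\epsilon)\beta\|F_1\|^2 .
\end{equation}
The choice $\epsilon=1/L$ proves \eqref{eq:ind}. Once \eqref{eq:ind} is known at all depths, the choice $\epsilon=1$ in \eqref{eq:eps} proves the lemma, since $\beta\le e^2$.
\end{proof}

We apply Lemma \ref{lem:mult} to each coordinate of a second vector and use \eqref{eq:second}. For all path vectors $v,w$, and every $j$ other than the root of $w$, we obtain
\begin{equation}\label{eq:four}
\E[|v|^2|w|^2]\le C,\qquad\big\|\,|v|\,|w-w^{\setminus j}|\,\big\|\le CL^{-2}.
\end{equation}

\subsection{Concentration of the Gram matrix}

\begin{lema}\label{lem:gram}
For all path vectors $v,w$ with different roots,
\begin{equation}
\E\langle v,w\rangle^2\le CL^{-2}\qquad\text{and}\qquad\V[|v|^2]\le CL^{-2}.
\end{equation}
\end{lema}

\begin{proof}
Let $I_\ell$ and $\Gamma_\ell$ be the suprema of $\|\langle v,w\rangle\|$ and $|\Cov(|v|^2,|w|^2)|$, respectively, over all pairs of path vectors with different roots such that $v$ has depth at most $\ell$. Put $I_{-1}=\Gamma_{-1}=0$. Let $V$ be the supremum of the standard deviation of $|v|^2$ over all path vectors. By \eqref{eq:four}, $V\le C$. Below, $v$ has root $j$ and depth at most $\ell$, and $w$ has root $k\ne j$.

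\underline{\textbf{Inner products.}} By \eqref{eq:four}, replacing $w$ by $w^{\setminus j}$ changes $\langle v,w\rangle$ by at most $CL^{-2}$ in $L^2$. The vector $w^{\setminus j}$ is orthogonal to $e_j$ and does not depend on row $j$. So \eqref{eq:rec} gives
\[
\E\langle v,w^{\setminus j}\rangle^2=\sum_mP_{jm}\E\langle y_m,w^{\setminus j}\rangle^2\le I_{\ell-1}^2+C\eta,
\]
where the last term accounts for $m=k$. Hence $I_\ell\le I_{\ell-1}+CL^{-2}$, and $I_L\le C/L$.

\underline{\textbf{Covariances.}} We have $|w|^2-|w^{\setminus j}|^2=\langle w+w^{\setminus j},w-w^{\setminus j}\rangle$, which has $L^2$ norm at most $CL^{-2}$ by \eqref{eq:four}. So replacing $w$ by $w^{\setminus j}$ changes the covariance by at most $CVL^{-2}$. Integrating over row $j$, and again separating $m=k$, we get
\[
\big|\Cov(|v|^2,|w^{\setminus j}|^2)\big|=\Big|\sum_mP_{jm}\Cov(|y_m|^2,|w^{\setminus j}|^2)\Big|\le\Gamma_{\ell-1}+\eta V^2 .
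\]
Hence $\Gamma_\ell\le\Gamma_{\ell-1}+CVL^{-2}$, and $\Gamma_L\le CV/L$.

\underline{\textbf{Variances.}} Condition on the entries outside row $j$. The conditional variance of $|v|^2$ is
\[
\sum_m\V[a_{jm}^2]\,|y_m|^4+2\sum_{m\ne m'}P_{jm}P_{jm'}\langle y_m,y_{m'}\rangle^2,
\]
whose expectation is at most $C\eta+2I_L^2$. The conditional mean is $c_0^2+\sum_mP_{jm}|y_m|^2$, whose variance is at most $\eta V^2+\Gamma_L$. Taking the supremum over $v$, we obtain $V^2\le CL^{-2}+CV/L$. Therefore $V\le C/L$.
\end{proof}

\subsection{Normalization}
Define $N(p)=p/\max(|p|,1/2)$ on $\R^n$. This map is $2$-Lipschitz and takes values in the unit ball. We denote its derivative by $DN$, and set $DN(p)=2I$ when $|p|=1/2$. The following inequality shows that normalization has only a second-order cost, apart from a linear term that we can control in expectation.

\begin{lema}\label{lem:norm}
For $p,q,z\in\R^n$, let $\Delta^2=(|p|-1)^2+(|z|-1)^2+|q-z|^2+\langle p,z\rangle^2$. Then
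\begin{equation}
\langle DN(p)z,N(q)\rangle\ge1+|z|-|p|-C\Delta^2 .
\end{equation}
\end{lema}

\begin{proof}
Suppose first that $\Delta>1/4$. The left-hand side is at least $-2|z|\ge-2(1+\Delta)$, and $1+|z|-|p|\le1+2\Delta$. So the inequality holds for large $C$.

If $\Delta\le1/4$, then $|p|,|z|\in[3/4,5/4]$ and $|q|\ge1/2$. With $\hat p=p/|p|$ and $\hat q=q/|q|$, the left-hand side equals
\[
\frac{\langle z,\hat q\rangle-\langle z,\hat p\rangle\langle\hat p,\hat q\rangle}{|p|}.
\]
From $\langle z,q\rangle\ge|z||q|-|z-q|^2/2$ we get $\langle z,\hat q\rangle\ge|z|-\Delta^2$. Both $|\langle z,\hat p\rangle|$ and $|\langle\hat p,\hat q\rangle|$ are at most $C\Delta$. Finally,
\[
\frac{|z|}{|p|}=1+|z|-|p|+\frac{(|z|-|p|)(1-|p|)}{|p|}\ge1+|z|-|p|-C\Delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Choose $c_k=\sqrt{2/L}\,\sin(\pi k/L)$ for $0\le k\le L$. Padding $c^+$ with a zero, we have
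\[
c_0=0,\qquad|c|=|c^+|=1,\qquad|c-c^+|^2\le2\pi^2L^{-2}.
\]
Define $v_i=v(i,[n],c)$ and $z_{ji}=v(j,[n]\setminus\{i\},c^+)$, so that $v_i=\sum_ja_{ij}z_{ji}$. The matrix with off-diagonal entries $\langle N(v_i),N(v_j)\rangle$ and unit diagonal is feasible. It therefore suffices to prove that, whenever $\sigma_{ij}>0$,
\begin{equation}\label{eq:edge}
\E\big[X_{ij}\langle N(v_i),N(v_j)\rangle\big]\ge(1-CL^{-2})\,\sigma_{ij}^2\Big(\frac1{\sqrt{d_i}}+\frac1{\sqrt{d_j}}\Big).
\end{equation}
Indeed, summing \eqref{eq:edge} over ordered pairs gives $\E\,\SDP(X)\ge2(1-CL^{-2})R$.

Fix such a pair. We use the zero-bias transformation of Goldstein and Reinert \cite{GR}. Let $X^*$ be independent of $X$, with density $t\mapsto\sigma_{ij}^{-2}\E[X_{ij}\1\{X_{ij}>t\}]$. By Fubini's theorem,
\begin{equation}\label{eq:zb}
\E[X_{ij}f(X_{ij})]=\sigma_{ij}^2\,\E f'(X^*)\ \text{ for Lipschitz }f,\qquad\E(X^*)^2=\frac{\E X_{ij}^4}{3\sigma_{ij}^2}\le\frac\eta3\min(d_i,d_j).
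\end{equation}
The vectors $v_i$ and $v_j$ are affine functions of $X_{ij}$. Their slopes are $z_{ji}/\sqrt{d_i}$ and $z_{ij}/\sqrt{d_j}$, and these do not depend on $X_{ij}$. Replacing $X_{ij}$ by $X^*$ turns the two vectors into
\[
p=v_i+\frac{X^*-X_{ij}}{\sqrt{d_i}}\,z_{ji},\qquad q=v_j+\frac{X^*-X_{ij}}{\sqrt{d_j}}\,z_{ij}.
\]
Apply \eqref{eq:zb} conditionally on the other entries. The chain rule is valid at almost every value of $X^*$, because a line meets a sphere in at most two points. So the left-hand side of \eqref{eq:edge} equals
\[
\frac{\sigma_{ij}^2}{\sqrt{d_i}}\,\E\langle DN(p)z_{ji},N(q)\rangle+\frac{\sigma_{ij}^2}{\sqrt{d_j}}\,\E\langle DN(q)z_{ij},N(p)\rangle .
\]
By symmetry, it remains to show that the first expectation is at least $1-CL^{-2}$. We use Lemma \ref{lem:norm} with $z=z_{ji}$.

\underline{\textbf{The quadratic terms.}} The difference $X^*-X_{ij}$ is independent of $z_{ji}$ and $z_{ij}$, and its second moment is at most $2\eta\min(d_i,d_j)$. With \eqref{eq:four}, this gives
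\[
\E|p-v_i|^2+\E|q-v_j|^2+\E\langle p-v_i,z\rangle^2\le C\eta .
\]
For $w\in\{v_i,z\}$, inequalities \eqref{eq:second} and \eqref{eq:mass} and Lemma \ref{lem:gram} give
\[
\E(|w|-1)^2\le\E(|w|^2-1)^2\le CL^{-2}.
\]
The vectors $v_i$ and $z$ have different roots, so $\E\langle v_i,z\rangle^2\le CL^{-2}$. Finally, $v_j^{\setminus i}-z$ is the path sum with coefficients $c-c^+$. By \eqref{eq:second} and linearity in the coefficients,
\[
\E|v_j-z|^2\le2\,\E|v_j-v_j^{\setminus i}|^2+2|c-c^+|^2\le CL^{-2}.
\]
Together, these bounds show that $\E\Delta^2\le CL^{-2}$.

\underline{\textbf{The linear terms.}} We have $p=X^*z/\sqrt{d_i}+\sum_{m\ne j}a_{im}z_{mi}$. The summands are orthogonal in $L^2$, because the $a_{im}$ are centered and the $z_{mi}$ do not depend on row $i$. Hence $\E|p|^2\le1+\eta$, and so $\E|p|\le1+\eta$. By \eqref{eq:mass},
\[
\E|z|=\tfrac12\big(1+\E|z|^2-\E(|z|-1)^2\big)\ge1-CL^{-2}.
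\]
Lemma \ref{lem:norm} now gives $\E\langle DN(p)z,N(q)\rangle\ge1-CL^{-2}$. This proves \eqref{eq:edge} and the theorem.
\end{proof}

\section{The order of $\SDP(M_r-M_s)$}\label{app:B}

Recall that $M_r-M_s=(M_{in}-M_{out})(Z_r-Z_s)$. The bound $\SDP(Z_r-Z_s)\ge2n^2/(r^2s^2)$ is given in \cite[Appendix B]{OCO}. We determine the minimum up to a factor of three.

\begin{prop}\label{prop:det}
Let $r>s$ both divide $n$. The minimum over all pairs of balanced partitions satisfies
\begin{equation}
\frac{(r-s)n^2}{r^2}\le\min\SDP(Z_r-Z_s)\le\frac{3(r-s)n^2}{r^2}.
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal C_1,\dots,\mathcal C_r$ and $\mathcal D_1,\dots,\mathcal D_s$ be the two partitions. Consider the polytope
\[
\Big\{y\in[-1,1]^r:\ \sum_a|\mathcal C_a\cap\mathcal D_b|\,y_a=0\text{ for }1\le b\le s\Big\},
\]
which contains $0$. It is cut out of the cube by $s$ equations, so any vertex $y$ has at least $r-s$ coordinates equal to $\pm1$. Set $u_i=y_a$ for $i\in\mathcal C_a$. The matrix $Z=uu^T+\diag(1-u_i^2)$ is feasible. Since $Z_su=0$ and $Z_r-Z_s$ has zero diagonal,
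\[
\langle Z_r-Z_s,Z\rangle=u^TZ_ru=(n/r)^2|y|^2\ge(r-s)n^2/r^2 .
\]

For the upper bound, split $\mathcal C_{s+1}\cup\dots\cup\mathcal C_r$ into $s$ sets $\mathcal E_b$ of equal size $(r-s)n/(rs)$, and take $\mathcal D_b=\mathcal C_b\cup\mathcal E_b$. Then
\[
Z_r-Z_s\preceq\sum_{a>s}\1_{\mathcal C_a}\1_{\mathcal C_a}^T-\sum_{b\le s}\big(\1_{\mathcal C_b}\1_{\mathcal E_b}^T+\1_{\mathcal E_b}\1_{\mathcal C_b}^T\big).
\]
The absolute values of the entries on the right sum to $3(r-s)n^2/r^2$, and feasible matrices have entries in $[-1,1]$.
\end{proof}

\end{document}
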